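\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Real}{Re}

\begin{document}
\renewcommand{\labelitemi}{$\diamond$}

\title{Recursive Nonnegative Matrix Underapproximation:\\
a Sparsity Threshold for Random Parts\\ and an Exponential Worst-Case Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Underapproximation (NMU) was introduced in order to build a nonnegative factorization one rank-one term at a time, and to stop when the error is small enough. We ask when this recursion finds the parts of the data, and what it costs never to revise a term.

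For the recursion that solves each rank-one problem exactly, we prove a sharp threshold on $n\times n$ sums of $r$ random overlapping binary parts. It holds with high probability when $r$ and $n/r$ exceed a fixed power of $\ln n$ and the mean entry lies between $1$ and $\ln^2 n$. If the expected proportion of zeros exceeds $r/n$ by a polylogarithmic factor, each of the first $(1-o(1))r$ steps returns exactly one part, and the relative error falls below $\ln^{-25}n$. If it is smaller than $r/n$ by the same factor, this error requires $n/\mathrm{polylog}(n)$ steps.

We also determine the worst-case price of recursion over all ways of choosing the terms, up to a logarithm in the exponent. For fixed $\varepsilon>0$, every nonnegative matrix has a single sequence of terms such that, for every $r$, the first $\exp(O(\sqrt r\log r))$ of them match the relative error of the best rank-$r$ underapproximation up to an additive $\varepsilon$. For small fixed $\varepsilon$, any such guarantee requires $\exp(\Omega(\sqrt r))$ terms.
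\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) approximates a matrix $M\in\mathbb{R}^{m\times n}_+$ by a product $VW$, with $V\in\mathbb{R}^{m\times r}_+$ and $W\in\mathbb{R}^{r\times n}_+$. The $r$ rank-one terms $V_{:k}W_{k:}$ cannot cancel each other, and are therefore read as \emph{parts} of the data~\cite{LS}. One convenience of Principal Component Analysis is lost along the way. There, a single sequence of terms is optimal wherever it is cut, whereas an NMF must be recomputed for each value of $r$.

Gillis and Glineur~\cite{GG} proposed to restore this property with the constraint $VW\le M$:
\begin{equation}
\min_{V,W\ge 0}\ \|M-VW\|_F\quad\text{such that}\quad VW\le M. \tag{NMU}\label{NMU}
\end{equation}
Since the residual stays nonnegative, one can solve \eqref{NMU} with $r=1$, subtract, and repeat. They called this method R-NMU. In their experiments it isolated single limbs of the sparse swimmer images. On dense images of faces it began with an average face, and ended with a larger error than the non-recursive methods.

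This raises two questions. When does the recursion return the true parts? And when it does not, is greediness to blame, or does every method that never revises a term pay a price?

\begin{itemize}
\item We answer the first question for $n\times n$ sums of $r$ random binary parts, in the parameter range \eqref{range} below and with every rank-one problem solved exactly. The outcome is decided by the \emph{sparsity of the input}, with a threshold at about $r$ zeros per row. A polylogarithmic factor above it, R-NMU extracts all but a vanishing fraction of the parts, one per step and without error. The same factor below it, R-NMU needs $n/\mathrm{polylog}(n)$ steps to reach relative error $\ln^{-25}n$, almost as many as copying $M$ row by row (Theorem~\ref{thm:threshold}).
\item For the second question, we consider all sequences of terms. To be within a small fixed additive error of the best rank-$r$ underapproximation for every $r$ at once, $\exp(\Omega(\sqrt r))$ terms are necessary in the worst case (Corollary~\ref{cor:price}). Conversely, $\exp(O(\sqrt r\log r))$ terms always suffice, whatever the size of $M$ (Theorem~\ref{thm:upper}).
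\end{itemize}
Both negative results have the same cause: a few terms that explain much of the data can leave a residual that has no short nonnegative approximation.

Section~\ref{sec:setting} fixes the setting and reviews earlier work. Section~\ref{sec:cert} constructs the certificate behind the lower bounds. Section~\ref{sec:price} treats the worst case, and Section~\ref{sec:random} proves the threshold.

\section{Recursive Underapproximation}\label{sec:setting}

\subsection{Recursions and random parts}

A \emph{recursion} for $M\neq0$ is a sequence of nonnegative matrices of rank at most one whose partial sums $X_t$ satisfy $X_t\le M$. Any sequence of nonnegative terms that eventually reconstructs $M$ has this property. The relative error
\[
\err_t=\|M-X_t\|_F/\|M\|_F
\]
is nonincreasing in $t$. We write $\opt_r(M)$ for the optimal value of \eqref{NMU} divided by $\|M\|_F$. By \emph{R-NMU} we mean any recursion in which each term is a globally optimal rank-one underapproximation of the current residual. This subproblem is NP-hard in general, and \cite{GG} solves it heuristically. Our results concern the exact version.

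Let $1\le\lambda<r$ and $p=\sqrt{\lambda/r}$. Let $\pi$ be the law of a subset of $[r]=\{1,\dots,r\}$ that contains each element independently with probability $p$. The \emph{random parts model} is
\begin{equation}\label{model}
M_{ij}=|x_i\cap y_j|,\qquad x_1,\dots,x_n,y_1,\dots,y_n\ \text{independent with law }\pi.
\end{equation}
Thus $M=VW$, where $V$ and $W$ have independent Bernoulli entries, and $\lambda$ is the mean entry of $M$. The $k$th \emph{part} $P_k$ is the indicator matrix of $I_k\times J_k$, where $I_k=\{i: k\in x_i\}$ and $J_k=\{j:k\in y_j\}$.

\subsection{Related work}

Recovery guarantees for recursive methods were proved by Biggs, Ghodsi and Vavasis~\cite{BGV} for nearly separable text corpora, and by Gillis and Plemmons~\cite{GP} for images whose materials do not mix. Non-recursive methods have guarantees under separability~\cite{DS,AGKM} and in generative models~\cite{SWW,LLR}. Near our threshold, a typical entry is covered by about $\ln(n/r)$ different parts. The demand for one nested solution at all sizes also appears in clustering, where it costs only a constant factor~\cite{MP}.

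Subtracting a constant from a matrix is known to have a drastic effect on its exact nonnegative rank in some cases~\cite{BFPS,Hru}. We need a statement that tolerates approximation and applies to every possible choice of the first terms. The scale $\sqrt r$ and the law $\pi$ come from the analysis of set disjointness by Babai, Frankl and Simon~\cite{BFS}. Related bounds on approximate nonnegative rank appear in~\cite{GLMWZ}.

Our proofs use several known tools: tensorization of two-point inequalities~\cite{Bec}, conditioning to remove correlations~\cite{RT}, a covariance inequality for associated variables~\cite{New}, and the correspondence between randomized protocols and nonnegative factorizations~\cite{FFGT}.

\section{A certificate against recursion}\label{sec:cert}

In this section, $x$ and $y$ are independent with law $\pi$, $N=|x\cap y|$, and $\|\cdot\|_q$ is the $L^q$ norm for this probability measure. Functions of $(x,y)$ are viewed as matrices.

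The idea is as follows. The variable $N$ is nearly Poisson. Weighting the pairs $(x,y)$ by $N$ itself shifts its law by one, whereas weighting them by a low-rank matrix hardly shifts it. If the first terms have low rank and substantial mass, the later terms must compensate with larger shifts. A mixture of different shifts is too spread out, and rank-one terms cannot undo this unless they are extremely localized.

We measure the spread with a characteristic function. Set
\[
\theta=\lambda^{-1/2},\qquad \zeta=e^{\mathrm{i}\theta},\qquad
\kappa=1-\cos\theta\in\Big[\frac1{3\lambda},\frac1{2\lambda}\Big],\qquad
\omega=\zeta\big(1+(\zeta-1)p^2\big)^{r-1},
\]
and define
\[
K(x,y)=\zeta^{|x\cap y|},\qquad \mu=\E K,\qquad G=1-\Real(K/\omega).
\]
We have $|1+(\zeta-1)p^2|^2=1-2\kappa p^2(1-p^2)\ge e^{-2\kappa p^2}$, so $|\omega|\ge e^{-\kappa\lambda}>1/2$. Independence of the coordinates gives $\E[NK]=\lambda\omega$ and $\mu/\omega=(1-p^2)\zeta^{-1}+p^2$. Therefore
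\begin{equation}\label{basic}
|G|\le3,\qquad \E[GN]=0,\qquad \E G=(1-p^2)\kappa .
\end{equation}

\subsection{Low-rank matrices}

Let $\|\cdot\|_{S_4}$ be the Schatten $4$-norm of a kernel acting on $L^2$. By H\"older's inequality for singular values, every real $U$ of rank at most $k$ satisfies
\begin{equation}\label{lowrank}
\E[GU]\ \ge\ (1-p^2)\kappa\,\E U-2k^{1/4}\,\|K-\mu\|_{S_4}\|U\|_2 .
\end{equation}

\begin{lemma}\label{lem:s4}
$\|K-\mu\|_{S_4}^4\le 6p^2$.
\end{lemma}
\begin{proof}
Let $h(x)=\E_yK(x,y)=(1+(\zeta-1)p)^{|x|}$. The left side equals $\E|C(x,x')|^2$, where $x'$ is an independent copy of $x$ and
\[
C(x,x')=\Cov_y\big(K(x,y),K(x',y)\big)+(h(x)-\mu)\overline{(h(x')-\mu)} .
\]
The intersections of $y$ with $x\cap x'$, $x\setminus x'$ and $x'\setminus x$ are independent. Hence the covariance has modulus at most $\Var_y(\zeta^{|y\cap x\cap x'|})\le\theta^2p\,|x\cap x'|$, and its mean square is at most $\theta^4p^2(\lambda^2+\lambda)\le2p^2$. Next, $h$ is a $p\theta$-Lipschitz function of $|x|$, so $\Var h\le p^2\theta^2\cdot rp=p$. Thus $\E|C|^2\le 2(2p^2)+2p^2$.
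\end{proof}

\subsection{Nonnegative rank-one matrices}

\begin{lemma}\label{lem:rankone}
Let $0<\eta\le1/20$, $p\le\eta^3/4$ and $L=\exp(\eta^3/p)$. If $f(x),g(y)\ge0$ and $\E f=\E g=1$, then
\[
\E[Gfg]\ \ge\ -7\eta-2\,\E\big[fg\,\mathbf 1\{f>L\text{ or }g>L\}\big].
\]
\end{lemma}
\begin{proof}
Define conjugate exponents $q\le2\le q'$ by $1/q'=2p/\eta^2$. We first show that, for independent Bernoulli$(p)$ bits $b,b'$ and \emph{complex} functions $\varphi,\psi$ on $\{0,1\}$,
\begin{equation}\label{twopoint}
F:=\big|\E\,\varphi(b)\psi(b')\zeta^{bb'}\big|\ \le\ e^{-\kappa p^2(1-2\eta-8p)}\,\|\varphi\|_q\|\psi\|_q .
\end{equation}
Normalize $\|\varphi\|_1=\|\psi\|_1=1$, so that $F\le1\le\|\varphi\|_q,\|\psi\|_q$. Put $\alpha=p|\varphi(1)|$ and $\beta=p|\psi(1)|$.

Suppose that $|\alpha-p|>\eta p$. Then the relative entropy of the two Bernoulli laws satisfies $\KL(\alpha\|p)\ge\eta^2p/3$. Jensen's inequality gives $\|\varphi\|_q\ge\exp(\KL(\alpha\|p)/q')\ge e^{\kappa p^2}$, and \eqref{twopoint} follows. The same applies to $\beta$.

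Otherwise, write $F=|\sum_{s}m_su_s|$, where
\[
(m_{00},m_{10},m_{01},m_{11})=\big((1-\alpha)(1-\beta),\ \alpha(1-\beta),\ (1-\alpha)\beta,\ \alpha\beta\big)
\]
and the $u_s$ have modulus one, with $u_{00}=1$ and $u_{11}=\zeta u_{10}u_{01}$. Then $|\zeta-1|\le\sum_{s\ne00}|u_s-1|$. By Cauchy--Schwarz,
\[
1-F^2=\sum_{s<s'}m_sm_{s'}|u_s-u_{s'}|^2
\ \ge\ \frac{m_{00}\,|\zeta-1|^2}{m_{10}^{-1}+m_{01}^{-1}+m_{11}^{-1}}
\ \ge\ 2\kappa\,\alpha\beta(1-\alpha)^2(1-\beta)^2 .
\]
The last expression is at least $2\kappa p^2(1-2\eta-8p)$, which proves \eqref{twopoint}.

Inequality \eqref{twopoint} bounds the norm of an operator from $L^q$ to $L^{q'}$. Since $q\le q'$, such bounds multiply under tensor products, by Minkowski's integral inequality~\cite{Bec}. We apply the $r$-fold product to $f_0=f\mathbf 1\{f\le L\}$ and $g_0=g\mathbf 1\{g\le L\}$. Their $L^q$ norms are at most $L^{1/q'}=e^{2\eta}$, so
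\[
|\E[Kf_0g_0]|\le e^{-\kappa\lambda(1-2\eta-8p)+4\eta}\le e^{6\eta}|\omega|\le(1+7\eta)|\omega| .
\]
It remains to use $\E[Gfg]=1-\Real(\E[Kfg]/\omega)$ and $|K/\omega|\le2$.
\end{proof}

\section{The price of recursion}\label{sec:price}

\subsection{A lower bound for all methods}

\begin{theorem}\label{thm:lower}
Let $c=10^{-12}$. For every sufficiently large $\lambda$ and every $r\ge r_0(\lambda)$, there is a positive $2^r\times2^r$ matrix $M$ with
\[
\opt_1(M)\le2\lambda^{-1/4},\qquad \opt_r(M)\le e^{-\sqrt\lambda/4},
\]
and the following property. If a recursion has $\err_k\le1/2$ for some $k\le cr/\lambda^5$, then $\err_T\ge1/(40\lambda)$ for all $k\le T\le\exp(c\sqrt r/\lambda^4)$. This holds even if the partial sums are allowed to exceed $M$.
\end{theorem}
\begin{proof}
Let $\delta=\lambda^{-1/4}$ and
\[
M(x,y)=\max\{N/\lambda,\ 1-\delta\}.
\]
We measure errors in $L^2(\pi\times\pi)$. Multiplying row $x$ by $\sqrt{\pi(x)}$ and column $y$ by $\sqrt{\pi(y)}$ turns this into the Frobenius norm, and preserves ranks and inequalities.

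We have $1\le\E M\le\|M\|_2\le1.1$. The constant $1-\delta$ underapproximates $M$ with error at most $\delta+\lambda^{-1/2}$. The matrix $N/\lambda$ is an underapproximation with $r$ terms, and Chernoff's bound gives
\begin{equation}\label{close}
\|M-N/\lambda\|_2^2\le\Pr[N<(1-\delta)\lambda]\le e^{-\sqrt\lambda/2}.
\end{equation}

Suppose that $\err_T<1/(40\lambda)$, and write $X_T=U+U'$ with $U=X_k$. Then $\|U\|_2,\|U'\|_2\le\|X_T\|_2\le2$, and $\E U\ge\E M-\|M-U\|_2\ge0.45$. By \eqref{lowrank} and Lemma~\ref{lem:s4},
\[
\E[GU]\ge0.14/\lambda-7(\lambda k/r)^{1/4}\ge0.13/\lambda .
\]
Now apply Lemma~\ref{lem:rankone}, with $\eta=1/(1000\lambda)$, to each nonzero term of $U'$ after normalization. Note that $T\le\sqrt L$. By Markov's inequality, the union of the exceptional events has probability at most $2T/L$. Hence, for large $r$,
\[
\E[GU']\ge-7\eta\,\E U'-2\|U'\|_2\sqrt{2T/L}\ge-0.03/\lambda .
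\]
So $\E[GX_T]\ge1/(10\lambda)$, and \eqref{basic} yields $\|X_T-N/\lambda\|_2\ge1/(30\lambda)$. With \eqref{close}, this contradicts $\err_T<1/(40\lambda)$ when $\lambda$ is large.
\end{proof}

\begin{corollary}\label{cor:price}
For every $C\ge1$ there are $\varepsilon,c'>0$ with the following property. Let $t:\mathbb N\to\mathbb N$ be such that every nonzero nonnegative matrix $M$ has a recursion with
\[
\err_{t(r)}\le C\opt_r(M)+\varepsilon\quad\text{for all } r .
\]
Then $t(r)\ge\exp(c'\sqrt r)$ for all sufficiently large $r$.
\end{corollary}
\begin{proof}
Fix a large $\lambda$ with $2C\lambda^{-1/4}\le1/4$ and $Ce^{-\sqrt\lambda/4}\le\varepsilon:=1/(100\lambda)$. For large $r$, the constant $k=t(1)$ is at most $cr/\lambda^5$. On the matrix of Theorem~\ref{thm:lower} we then have $\err_k\le1/2$, and $\err_T\le1/(50\lambda)$ for $T=\max\{k,t(r)\}$. Hence $T>\exp(c\sqrt r/\lambda^4)$.
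\end{proof}

\subsection{A recursion with nearly the optimal price}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every nonzero $M\ge0$ and every $\varepsilon\in(0,1)$, some recursion satisfies
\[
\err_t\le\opt_r(M)+\varepsilon\qquad\text{for all } r\ge1\text{ and all } t\ge\exp\big(C\varepsilon^{-5}\sqrt r\,\ln(2r/\varepsilon)\big).
\]
\end{theorem}
\begin{proof}
We estimate a few optimal underapproximations by sampling, and take the expectation of the running maximum of the estimates.

Assume $\|M\|_F=1$. Let $r_1=1$, and let $r_{l+1}$ be the least $r$ with $\opt_r<\opt_{r_l}-\varepsilon/2$, as long as one exists. This defines $Q\le3/\varepsilon$ ranks. For every $r$, the largest $r_l\le r$ has $\opt_{r_l}\le\opt_r+\varepsilon/2$. Put $\tau=\varepsilon/(8Q)$.

Let $U^l=V^lW^l$ be optimal for rank $r_l$, scaled so that $\|V^l_{:k}\|=\|W^l_{k:}\|$ in the Euclidean norm. Since the terms are nonnegative,
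\[
\|V^l\|_F^2=\|W^l\|_F^2=\sum_k\|V^l_{:k}W^l_{k:}\|_F\le\sqrt{r_l}\,\|U^l\|_F\le\sqrt{r_l}.
\]
Set $\alpha_i^2=\sum_l\|V^l_{i:}\|^2/\sqrt{r_l}$ and $\beta_j^2=\sum_l\|W^l_{:j}\|^2/\sqrt{r_l}$. Then $\|\alpha\beta^T\|_F\le Q$. Where $\alpha_i\beta_j=0$, every $U^l$ vanishes, and so will our terms.

Fix any other entry $(i,j)$ and a stage $l$. Round the coordinates of $V^l_{i:}/\alpha_i$ and $W^l_{:j}/\beta_j$ down to multiples of $\tau/r_l$, obtaining $a$ and $b$. Then $\|a\|^2,\|b\|^2\le\sqrt{r_l}$, and $u_l=\langle a,b\rangle$ satisfies
\[
0\le U^l_{ij}/(\alpha_i\beta_j)-u_l\le2\tau .
\]
A \emph{trial} draws an index $k$ with probability $a_k^2/\sqrt{r_l}$ and, independently, an index $k'$ with probability $b_{k'}^2/\sqrt{r_l}$. With the remaining probability, a draw returns nothing and contributes zero. The trial records $(k,a_k,b_k,k',a_{k'},b_{k'})$ and returns
\[
\sqrt{r_l}\,\Big(\frac{b_k}{a_k}\mathbf 1\{b_k\le a_k\}+\frac{a_{k'}}{b_{k'}}\mathbf 1\{a_{k'}<b_{k'}\}\Big).
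\]
This value lies in $[0,2\sqrt{r_l}]$ and has mean $u_l$. The average $\hat u_l$ of $\lceil\sqrt{r_l}/\tau^2\rceil$ independent trials therefore has variance at most $2\tau^2u_l$. Since $(z-\tau)_+\le z^2/(4\tau)$, we get $\E(\hat u_l-\tau-u_l)_+\le\tau u_l$.

Now let
\[
Z_l=\max\{0,\hat u_1-\tau,\dots,\hat u_l-\tau\},\qquad Y^l_{ij}=\frac{\alpha_i\beta_j\,\E Z_l}{1+Q\tau},\qquad Z_0=0,\quad Y^0=0 .
\]
Every $u_l$ is at most $M_{ij}/(\alpha_i\beta_j)$, so $\E Z_l\le(1+Q\tau)M_{ij}/(\alpha_i\beta_j)$. Also $\E Z_l\ge u_l-\tau$. Hence
\[
0\le M-Y^l\le M-U^l+Q\tau M+3\tau\alpha\beta^T,
\qquad\text{and}\qquad \|M-Y^l\|_F\le\opt_{r_l}+\varepsilon/2 .
\]

The increment $Z_l-Z_{l-1}\ge0$ depends only on the record of stages $1,\dots,l$. The probability of a given record is a function of $i$ times a function of $j$. So $Y^l-Y^{l-1}$ is a sum of nonnegative rank-one matrices, one for each record. These stages contain $O(\varepsilon^{-5}\sqrt{r_l})$ trials, each with $(2r_l/\varepsilon)^{O(1)}$ possible records. Listing the terms stage by stage, followed by the rows of $M-Y^Q$, gives the recursion.
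\end{proof}

\section{A sparsity threshold for R-NMU}\label{sec:random}

We return to the random parts model \eqref{model}. Put $\ell=\ln n$ and assume throughout that
\begin{equation}\label{range}
\ell^{300}\le r\le n/\ell^{300},\qquad 1\le\lambda\le\ell^2 .
\end{equation}
The expected proportion of zeros in $M$ is $(1-p^2)^r=(1+o(1))\sigma$, where $\sigma=e^{-\lambda}$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. No attempt is made to optimize the powers of $\ell$.

\begin{theorem}\label{thm:threshold}
Under \eqref{range}, the following holds w.h.p.\ for every run of R-NMU.
\begin{enumerate}
\item[(a)] If $\sigma\ge\ell^{300}\,r/n$, the first $\lceil(1-\ell^{-60})r\rceil$ terms are distinct parts $P_k$, and $\err_r\le\ell^{-25}$.
\item[(b)] If $\sigma\le\ell^{-300}\,r/n$, then $\err_T>\ell^{-25}$ for all $T\le n/\ell^{110}$.
\end{enumerate}
\end{theorem}

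The transition thus takes place at mean overlap $\lambda=\ln(n/r)\pm O(\ln\ln n)$.

\subsection{The pattern of zeros}

Let $H=\ell^3$ and $d=pn$. By \eqref{range}, we have $p\le\ell^{-149}$, $rp\ge\ell^{150}$ and $p^2n\ge\ell^{300}$. Chernoff's bound shows that, w.h.p.,
\begin{enumerate}
\item[(T1)] any two of the $2n$ sets $x_i,y_j$ share at most $H$ elements, and each such set $z$ has $|z|\le2rp$ and $(1-p)^{|z|}=(1+o(1))\sigma$;
\item[(T2)] $|I_k|,|J_k|=(1+o(1))d$ and $|I_k\cap I_{k'}|,|J_k\cap J_{k'}|\ge p^2n/2$ for all $k\ne k'$.
\end{enumerate}

\begin{lemma}\label{lem:zeros}
Fix rows satisfying (T1) and a set $A$ of $s$ rows. Let $q(A)$ be the probability that $y\sim\pi$ meets $x_i$ for every $i\in A$.
\begin{enumerate}
\item[(i)] $q(A)\le2/(s\sigma)+2pH$ and $1-q(A)\ge\min\{s\sigma,1\}/4$. This remains true if one element of $[r]$ is deleted from all the sets.
\item[(ii)] If $s\ge rp$, there is a set $\mathcal P(A)\subseteq[r]$ of size at most $2\ell^7$ such that $y$ avoids $\mathcal P(A)$ and meets every $x_i$, $i\in A$, with probability at most $8/(s\sigma)+8p^2H^2+1/n$.
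\item[(iii)] $q(A)\le e^{-s\sigma/2}+4(s\sigma)^2pH$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_k=(\mathbf 1\{k\in y\}-p)/(1-p)$ and
\[
Z=\frac1s\sum_{i\in A}\ \prod_{k\in x_i}(1-\xi_k).
\]
Then $q(A)=\Pr[Z=0]$, $\E Z=1$, and
\[
\E Z^2=s^{-2}\sum_{i,i'\in A}(1-p)^{-|x_i\cap x_{i'}|}\le1+2/(s\sigma)+2pH .
\]
Part (i) follows from $\Pr[Z=0]\le\Var Z$ and $\Pr[Z>0]\ge1/\E Z^2$.

For (ii), let $f_k$ be the fraction of the rows of $A$ that contain $k$, and write $Z=1-\sum_kf_k\xi_k+Z'$. The same computation without the terms of degree $0$ and $1$ gives $\E Z'^2\le2/(s\sigma)+2p^2H^2$. Moreover $\sum_kf_k^2\le H+2rp/s\le2H$, so $\mathcal P(A)=\{k:f_k\ge\ell^{-2}\}$ has at most $2\ell^7$ elements. If $y$ avoids this set and $Z=0$, then $|Z'|\ge1/2$ or $\sum_{k\notin\mathcal P(A)}f_k\xi_k\ge1/2$. Chebyshev's inequality bounds the first event. The sum in the second has variance at most $4pH$ and terms bounded by $\ell^{-2}$, so Bernstein's inequality bounds its probability by $1/n$.

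For (iii), let $\chi_i=\mathbf 1\{x_i\cap y\ne\emptyset\}$. Both $\chi_{i'}$ and $\sum_{i<i'}\chi_i-\prod_{i<i'}\chi_i$ are nondecreasing in $y$. Harris's inequality gives $\Cov(\prod_{i<i'}\chi_i,\chi_{i'})\le\sum_{i<i'}\Cov(\chi_i,\chi_{i'})$. By induction,
\[
q(A)\le\prod_i\E\chi_i+\sum_{i<i'}\Cov(\chi_i,\chi_{i'}).
\]
Finally, $\E\chi_i\le1-\sigma/2$, and each covariance is at most $8\sigma^2pH$.
\end{proof}

We transfer these bounds to the actual columns as follows. Condition on the rows, and suppose that each row set $A$ comes with an event of probability $q_A$ for a random column. Then, among $n'\le n$ independent columns, simultaneously for all $A$,
\begin{equation}\label{count}
\text{at most }\ 6n'q_A+5|A|\ell\ \text{ columns realize the event.}
\end{equation}
Indeed, a binomial variable exceeds any $z$ that is at least six times its mean with probability at most $2^{-z}$. So \eqref{count} fails with probability at most $\sum_{s\ge1}n^s2^{-5s\ell}=O(n^{-2})$, and we may use it for $O(n)$ families of events. All statements about rows and columns are also used with their roles exchanged.

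The \emph{gain} of a term $0\le vw\le R$ on a residual $R\le M$ is $\|R\|_F^2-\|R-vw\|_F^2$. Its support $A\times B$ contains no zero of $M$. By (T1), each entry of the support contributes at most $\min\{H^2,2Hv_iw_j\}$ to the gain. An entry with $v_iw_j=1$ contributes at least $1$.

\subsection{Above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
The hypothesis gives $n/\sigma\le d^2/\e\ell^{0}\cdot\ell^{-300}$, that is,
\[
n/\sigma\le d^2\ell^{-300},\qquad\text{and also}\qquad \sigma d\ge\ell^{300}/p .
\]
Put $\rho=\ell^{-75}$. Call row $i$ and column $j$ \emph{$k$-adjacent} if $x_i\cap y_j\subseteq\{k\}$. The following properties and their transposes hold w.h.p.\ for all $k$.
\begin{enumerate}
\item[(P1)] Every set of $s$ rows has at least $\min\{s\sigma,1\}\,d/10$ $k$-neighbors in $J_k$.
\item[(P2)] Any set of at least $\rho d$ rows and any set of at least $\rho d$ columns of $J_k$ contain a $k$-adjacent pair.
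\item[(P3)] For every $S'\subseteq[r]$ with $|S'|\ge r/(2\ell^{60})$, all but at most $\ell^{61}/p$ columns satisfy $|y_j\cap S'|\ge p|S'|/2$.
\end{enumerate}
For (P1) and (P2), condition on the rows and on $J_k$, and use Lemma~\ref{lem:zeros}(i) with $k$ deleted. It suffices to prove (P1) for $s\le\lceil1/\sigma\rceil$, where a given set fails with probability at most $e^{-s\sigma d/80}\le n^{-4s}$. For (P2), apply \eqref{count} to a subset of $\lceil\rho d/\ell^2\rceil$ rows: it leaves only $O(\rho d/\ell)$ non-neighbors in $J_k$. For (P3), put $z=\lceil\ell^{61}/p\rceil$. The failure probability is at most $2^rn^z\exp(-zrp/(16\ell^{60}))=o(1)$.

Let $R=\sum_{k\in S}P_k$ with $|S|\ge r/\ell^{60}$, and let $vw$ be an optimal underapproximation of $R$, with support $A\times B$. We show in four steps that $vw=P_k$ for some $k\in S$.

\smallskip\noindent\emph{Step 1: the support is close to a part.}
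Each part in $S$ has gain at least $d^2/2$, so $|A||B|\ge d^2/(2\ell^6)$. Lemma~\ref{lem:zeros}(i) and \eqref{count} give
\[
|A||B|\le12n/\sigma+12Hd|A|+5\ell|A|^2 .
\]
Hence $|A|>d/\ell^{10}$, and likewise $|B|>d/\ell^{10}$. Choose $A'\subseteq A$ of size $\lceil d/\ell^{12}\rceil\ge rp$. By Lemma~\ref{lem:zeros}(ii) and \eqref{count}, only $O(d/\ell^{11})$ columns of $B$ avoid $\mathcal P(A')$. So some $k$ has $|B\cap J_k|\ge d/(4\ell^{17})\ge\rho d$.

Write $I=I_k$, $J=J_k$ and $P=P_k$. A $k$-adjacent pair is a zero of $R$ unless it lies in $I\times J$ and $k\in S$, in which case $R$ equals $1$ there. So (P2) implies $k\in S$ and $|A\setminus I|<\rho d$. Its transpose then gives $|B\setminus J|<\rho d$. In particular, $|A|,|B|\le2d$.

\smallskip\noindent\emph{Step 2: scaling.}
Let $v^\circ$ and $w^\circ$ be the $\lceil\rho d\rceil$th largest entries of $v$ on $I$ and of $w$ on $J$. By (P2), $v^\circ w^\circ\le1$. Call a row of $A$ exceptional if it lies outside $I$ or has $v_i>v^\circ$, and similarly for columns. There are fewer than $2\rho d$ of each. Bounding the gain, we obtain
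\[
d^2/2\le8\rho H^2d^2+4Hv^\circ w^\circ d^2,
\]
so $v^\circ w^\circ\ge1/(10H)$. Rescale so that $v^\circ=w^\circ\le1$. Since $vw\le H$, all entries of $v$ and $w$ are at most $H\sqrt{10H}\le D:=\ell^5$.

\smallskip\noindent\emph{Step 3: an excess on one side forces a deficit on the other.}
Let $S'=S\setminus\{k\}$. Let $J'$ be the set of $j\in J$ with $|y_j\cap S'|\ge p|S'|/2$. Define
\[
E_v=\sum_i\big(v_i-\mathbf 1_I(i)\big)_+,\qquad F_w=\sum_{j\in J'}(1-w_j)_+,
\]
and define $E_w$, $F_v$ symmetrically. For $0<z\le D$, the set $A_z=\{i:v_i>\mathbf 1_I(i)+z\}$ has fewer than $2\rho d$ elements. By feasibility, each of its $k$-neighbors $j$ has $w_j<1/(1+z)$, hence $1-w_j>z/(2D)$. If $A_z\ne\emptyset$, then (P1) and (P3) show that the number of these neighbors in $J'$ is at least
\[
\min\{|A_z|\sigma,1\}\,d/20\ \ge\ |A_z|/(40\rho).
\]
Integrating over $z$ gives $E_v\le80\rho DF_w$. In the same way, $E_w\le80\rho DF_v$.

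\smallskip\noindent\emph{Step 4: the deficit costs more.}
Let $R'=R-P\ge0$ and $F=\max\{F_v,F_w\}$. From $vw-P=(v-\mathbf 1_I)w+\mathbf 1_I(w-\mathbf 1_J)$ we get
\[
\langle R',(vw-P)_+\rangle\le2dDH(E_v+E_w)\le320\,\ell^{-62}dF .
\]
For $j\in J'$, (T2) gives
\[
\sum_{i\in I}R'_{ij}=\sum_{k'\in y_j\cap S'}|I\cap I_{k'}|\ge d/(8\ell^{60}).
\]
The rows with $v_i>1$ contribute at most $\rho dH=d/\ell^{72}$ to this sum. On the other rows, $1-v_iw_j\ge1-w_j$. Together with the symmetric estimate, this yields
\[
\langle R',(P-vw)_+\rangle\ge\ell^{-60}dF/10 .
\]
Thus $\langle R',P-vw\rangle\ge0$, and
\[
\|R-vw\|_F^2\ge\|R-P\|_F^2+\|P-vw\|_F^2 .
\]
Optimality forces $vw=P$.

\smallskip
By induction, R-NMU removes one part per step until at most $r/\ell^{60}$ remain. At that point $\|R\|_F^2\le H\cdot2d^2r/\ell^{60}=2\lambda n^2/\ell^{57}$, whereas $\|M\|_F^2\ge\lambda^2n^2/2$ by (T2).
\end{proof}

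\subsection{Below the threshold}

We first carry the certificate of Section~\ref{sec:cert} over to the sampled matrix. Write $G_{ij}=G(x_i,y_j)$, and let $\eta=\ell^{-26}$ and $a=2\lceil\ell^{54}\rceil$.

\begin{lemma}\label{lem:sample}
Under \eqref{range}, w.h.p.\ every submatrix of $(G_{ij})$ with at least $a$ rows and at least $a$ columns has mean at least $-10\eta$.
\end{lemma}
\begin{proof}
By averaging and a union bound, it suffices to show that the leading $a\times a$ submatrix has mean below $-10\eta$ with probability less than $n^{-3a}$. Suppose not, and condition on this event. The conditional law is invariant under permutations of the $a$ rows and, separately, of the $a$ columns.

For $0\le j<a$, let $\mathcal F_j=(x_1,y_1,\dots,x_j,y_j)$, and put
\[
\Delta_j=\E\big[\KL(x_{j+1}|\mathcal F_j\,\|\,\pi)+\KL(y_{j+1}|\mathcal F_j\,\|\,\pi)\big].
\]
Let $\iota_j$ be the mutual information of $x_{j+1}$ and $y_{j+1}$ given $\mathcal F_j$. The chain rule gives $\sum_j(\Delta_j+\iota_j)\le3a\ell$.

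We also have $\Delta_{j+1}\ge\Delta_j+\iota_j$. Indeed, by convexity, $\Delta_{j+1}$ can only decrease if we condition $x_{j+2}$ on $(\mathcal F_j,y_{j+1})$ alone and $y_{j+2}$ on $\mathcal F_j$ alone. By the invariance, the resulting quantity is $\Delta_j+\iota_j$. It follows that $\Delta_{a/2}\le6\ell$, and that some $j<a/2$ has $\Delta_j\le6\ell$ and $\iota_j\le12\ell/a$.

Let $f$ and $g$ be the densities of $x_{j+1}$ and $y_{j+1}$ given $\mathcal F_j$, with respect to $\pi$. By Pinsker's inequality, replacing the conditional joint law by the product of its marginals changes $\E G(x_{j+1},y_{j+1})$ by at most $3\sqrt{2\iota_j}\le\eta$. With $L$ as in Lemma~\ref{lem:rankone},
\[
\E_\pi[f\,\mathbf 1\{f>L\}]\le(\E_\pi[f\ln f]+1)/\ln L ,
\]
and likewise for $g$. The exceptional mass in that lemma is therefore at most $(6\ell+2)p/\eta^3\le\eta/2$ on average. Hence $\E G(x_{j+1},y_{j+1})\ge-9\eta$. By the invariance, this is the expected mean of the submatrix, which is below $-10\eta$. This is a contradiction.
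\end{proof}

The next result applies to every recursive method, on both sides of the threshold.

\begin{theorem}\label{thm:trap}
Under \eqref{range}, the following holds w.h.p. If a recursion has
\[
\sum_{i,j}(X_k)_{ij}\ge\ell^{-22}\lambda n^2\quad\text{for some } k\le r/\ell^{110},
\]
then $\err_T>\ell^{-25}$ for all $T\le n/\ell^{110}$.
\end{theorem}
\begin{proof}
In this proof, $\langle\cdot\rangle$ is the average over the $n^2$ entries, products are entrywise, and norms refer to the uniform measures on rows and columns. Let $\bar M=M/\lambda$.

Entries in different rows and different columns are independent. So \eqref{basic} and Chebyshev's inequality give, w.h.p., $|\langle G\bar M\rangle|\le\eta$ and $\|\bar M\|_2\le2$.

For the sampled matrix $K$, the quantity $\|K-\mu\|_{S_4}^4$ is an average over pairs of rows and pairs of columns. By Lemma~\ref{lem:s4}, its expectation is at most $6p^2+32/n$, where the last term accounts for repeated indices. So it is $O(\ell^3/r)$ w.h.p.

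We may assume $T\ge k$. Write $X_T/\lambda=U+U'$ with $U=X_k/\lambda$. Both matrices have norm at most $2$. As in \eqref{lowrank},
\[
\langle GU\rangle\ge(1-p^2)\kappa\,\ell^{-22}-O\big((k\ell^3/r)^{1/4}\big)\ge\ell^{-24}/4 .
\]

For each term $vw$ of $U'$, cap $v$ and $w$ at their $a$th largest entries. The capped term is a nonnegative combination of indicators of submatrices covered by Lemma~\ref{lem:sample}. All the caps together affect at most $aT$ rows and $aT$ columns. Hence
\[
\langle GU'\rangle\ge-10\eta\langle U'\rangle-3\|U'\|_2\sqrt{2aT/n}=-O(\ell^{-26}).
\]
So $\langle G(X_T/\lambda-\bar M)\rangle\ge\ell^{-24}/5$. Since $|G|\le3$ and $\|\bar M\|_2\le2$, we conclude that $\err_T\ge\ell^{-24}/30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
We show that R-NMU meets the hypothesis of Theorem~\ref{thm:trap}. Let $s=\lfloor\min\{1/\sigma,n\}/100\rfloor$, and fix $\lfloor n/s\rfloor$ disjoint blocks of $s$ rows. Given the rows, a column has a zero in a given block with probability at most $2s\sigma\le1/50$. By Hoeffding's inequality, w.h.p.\ each block has zeros in at most $n/4$ columns.

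We claim that, w.h.p., every zero-free submatrix of area at least $sn/(4H^2)$ has a side of length at most $\ell^{16}s$. This is trivial if $s\ge n/\ell^{16}$. Otherwise $1/\sigma\le200s$, so that $s'=\lceil\ell^2/\sigma\rceil\le\ell^3s$. Suppose that both sides are at least $s'$. By Lemma~\ref{lem:zeros}(iii) and \eqref{count}, both are then at most $\ell^8d+5\ell^4s$. The hypothesis gives
\[
d^2\le\ell^2n^2/r\le\ell^{-298}n/\sigma\le200\,\ell^{-298}sn .
\]
The area is therefore $O(sn/\ell^8)$, a contradiction.

Let $k=\lceil n/(4\ell^{16}s)\rceil$. After each step of R-NMU, mark the rows or the columns that form the shorter side of the support of the new term. We show by induction that each of the first $k$ steps has gain at least $sn/4$ and marks at most $\ell^{16}s$ lines.

Before such a step, at most $n/4$ lines are marked. Some block then has at least $s/2$ unmarked rows, and at least $n/2$ unmarked columns in which it has no zero. On this submatrix the residual still equals $M$, so it is at least $1$. The indicator of the submatrix is feasible and has gain at least $sn/4$. The optimal term therefore has a support of area at least $sn/(4H^2)$, and the claim completes the induction.

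The entries of each of these terms sum to at least $sn/(8H)$. Thus
\[
\sum_{i,j}(X_k)_{ij}\ge n^2/(32\ell^{19})\ge\ell^{-22}\lambda n^2,
\]
while $k\le1+50(n\sigma+1)/\ell^{16}\le r/\ell^{110}$.
\end{proof}

\section{Conclusion}

On random parts in the range \eqref{range}, exact R-NMU is governed by the number of zeros in the data. With somewhat more than $r$ zeros per row, the constraint $vw\le M$ leaves the true parts as the best candidates. With somewhat fewer, terms that explain more of the data become feasible, and choosing them makes the residual almost as expensive to approximate as an arbitrary matrix. The result is asymptotic, but it agrees with the contrast between sparse and dense images observed in~\cite{GG}.

In the worst case, no rule for choosing the terms avoids this difficulty: at small fixed accuracy, the price of a nested factorization is $\exp(r^{1/2+o(1)})$.

Three questions remain open. Can the factor $\log r$ in Theorem~\ref{thm:upper} be removed? Can the polylogarithmic window in Theorem~\ref{thm:threshold} be narrowed to a constant factor? Does the Lagrangian heuristic of~\cite{GG} have the same threshold as the exact recursion?

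\end{document}
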